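# CONVEX COST CLOSURE UNDER DIVISIBILITY: LOT SIZING WITHIN 0.7% OF THE BEST INTEGER-RATIO POLICY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an integer-ratio lot-sizing policy, the reorder interval of each node of an acyclic graph is an integer multiple of the intervals of its predecessors. Since 1985 the standard method has been to allow only powers of two. This gives a convex cost closure problem and loses a factor of 1.0201, or 1.0607 when the base period is fixed. We show that for a given base the best policy with ratios $2^a3^b$ is found by one minimum cut. We also show that every integer-ratio policy can be rounded to such a policy while each interval grows by a factor less than $3/2$. For the classical setup and holding costs this yields a polynomial algorithm that comes within $1/(\sqrt6\ln\frac32)+\epsilon\approx1.0069$ of the best integer-ratio policy, and within 1.0208 when the base is fixed. These bounds do not compare with policies whose intervals vary over time. For general costs that are convex in the logarithm of the interval, $3/2$ is the exact threshold. If some policy places all intervals in prescribed windows, then a policy that overshoots them by a factor of at most $3/2$ can be found in polynomial time, and achieving any smaller constant is NP-hard.

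**Key words.** closure problem, minimum cut, lot sizing, power-of-two policies, integer-ratio policies, approximation threshold

**AMS subject classifications.** 90B05, 90C27, 68W25, 68Q17

## 1. Introduction.

The stages of a production system are usually synchronized by letting each one order at a constant interval, with an integer ratio between the intervals of adjacent stages. The problem is to choose the intervals at minimum total cost.

Let $G=(V,A)$ be a directed acyclic graph with $n$ nodes and $m$ arcs. Each node $j$ has a cost function $f_j:(0,\infty)\to\mathbb R$ such that $f_j(e^x)$ is convex in $x$. The *divisibility cost closure* (DCC) problem is

$$\begin{array}{lll}\text{(DCC)}\quad\text{Min}&\sum_{j\in V}f_j(T_j)&\\ \text{subject to}&T_j/T_i\in\{1,2,3,\dots\}&\forall(i,j)\in A,\\ &T_j>0&j\in V.\end{array}$$

A feasible solution is an *integer-ratio policy*, or simply a *policy*. The main example of an objective is the *lot-sizing cost* of Maxwell and Muckstadt [9],

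$$c(T)=\sum_{j\in V}\left(K_j/T_j+g_jT_j\right),\qquad K_j,g_j\ge0.$$

If the intervals are restricted to the form $\theta2^{a_j}$, the constraints become $a_i\le a_j$. The result is the convex cost closure problem, which Hochbaum and Queyranne [5] solve in the time of a minimum cut plus $n$ one-dimensional minimizations. For the cost $c$ the restriction loses a factor of at most $1/(\sqrt2\ln2)\approx1.0201$, or $3/(2\sqrt2)\approx1.0607$ if $\theta$ is prescribed. These are Roundy's 98% and 94% bounds [14, 15].

The difficulty in going further is that divisibility is only a partial order. Among the powers of two it is a total order, and the closure approach relies on this. We show that the approach extends to a second prime, and that two primes recover about two thirds of the worst-case loss.

A *2-3 policy with base* $\theta$ is a policy of the form $T_j=\theta2^{a_j}3^{b_j}$ with integer exponents. Our results hold on every acyclic graph.

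* *Two primes are tractable.* For a given base and range of exponents, an optimal 2-3 policy is found by one minimum cut (Corollary 3.2).
* *Two primes nearly suffice.* For the cost $c$, seventeen minimum cuts on graphs of polynomial size give a policy within 0.7% of the optimum of DCC. With more cuts the ratio approaches
$$\rho=\frac1{\sqrt6\,\ln(3/2)}=1.00686\ldots$$
(Theorem 6.1). With a fixed base period, one cut gives the ratio 1.0208 (Theorem 6.2). Power-of-two policies cannot improve on 1.0201 and 1.0607 against the same optima (Proposition 6.3).
* *The threshold is $3/2$.* Suppose that some policy satisfies $\ell_j\le T_j\le u_j$ for all $j$. Then a policy with $\ell_j\le T_j\le\frac32u_j$ can be found in polynomial time (Corollary 5.3), whereas powers of two give the factor 2. For every constant below $3/2$ the task is NP-hard (Theorem 7.1).

General functions $f_j$ are accessed through a unit cost evaluation oracle, as in [5]. For the cost $c$ and for windows the data are rational, and the algorithms are deterministic and polynomial in the length of the input. Throughout, $L=\ln(3/2)$.

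Section 2 reviews earlier work. Section 3 gives the reduction to minimum closure, and section 4 proves the rounding theorem on which the guarantees rest. Section 5 presents the algorithm, and section 6 specializes it to lot sizing. Section 7 contains the hardness results, and section 8 some closing remarks.

## 2. Related applications and literature.

Maxwell and Muckstadt [9] studied *nested policies* in production/distribution networks with constant demand. The nested policies with constant intervals are the feasible solutions of DCC, and $c$ is their average cost. Roundy [14, 15] proved the 94% and 98% bounds in models that do not assume nestedness. Federgruen, Queyranne, and Zheng [3] extended the bounds to submodular setup costs, and Teo and Bertsimas [18] derived them by randomized rounding.

*Joint setup costs* and *non-nested holding costs* fit into DCC through auxiliary nodes, as described in [5, section 2]. A family $F$ of products that share a setup becomes a predecessor of its members, and a route $R$ through the network becomes a successor of its members. If the intervals within each family and route are ordered by divisibility, then taking $T_F$ to be their minimum and $T_R$ their maximum gives a solution of DCC with the same cost.

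Roundy's bounds hold against all feasible policies, including those whose intervals vary over time. They therefore also hold against the optimum of DCC, and we know of no better published guarantee for that problem on general graphs. Our improvement concerns this second benchmark only. Running both algorithms and keeping the cheaper policy gives both guarantees at once.

More is known for the *joint replenishment problem*, which has a single shared setup. Teo and Bertsimas [18] obtained 95.8% for a fixed base period, and Segev [17] gave an approximation scheme in continuous time. Cohen-Hillel and Yedidsion [2] proved the periodic version strongly NP-hard.

Several of our tools are standard. Encoding integers by threshold indicators is used in [4, 7, 16]. Products of binary variables with nonpositive coefficients are handled as in the selection problem of Rhys [13] and Balinski [1]. Reversing one coordinate to make a bivariate supermodular function submodular is familiar from lattice programming [19]. Averaging over the base period comes from [14, 18]. The coloring problem in section 7 is a form of satisfiability in a crown, whose hardness is due to Pratt and Tiuryn [12]. The new ingredients are the use of closure for two primes, the rounding theorem, and the construction showing that its factor cannot be improved in polynomial time unless P = NP.

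## 3. Solving the two-prime problem as a minimum closure problem.

A *minimum closure problem* minimizes a linear function of binary variables subject to constraints of the form $x\ge x'$. Picard [10] showed that it is solved by one minimum cut in a graph with a node for each variable and an arc for each constraint, together with source and sink arcs.

By unique factorization, the intervals $\theta2^{a_j}3^{b_j}$ form a policy if and only if $a_i\le a_j$ and $b_i\le b_j$ on every arc. We therefore consider

$$\begin{array}{lll}\text{(Two Chains)}\quad\text{Min}&\sum_{j\in V}F_j(a_j,b_j)&\\ \text{subject to}&a_i\le a_j,\quad b_i\le b_j&\forall(i,j)\in A,\\ &a_j,b_j\in\{0,\dots,N\}&j\in V.\end{array}$$

For $1\le h,k\le N$ let

$$\mu_j(h,k)=F_j(h,k)-F_j(h-1,k)-F_j(h,k-1)+F_j(h-1,k-1).$$

In our application these differences are nonnegative, which is the wrong sign for a cut formulation. However, no constraint involves both an $a$ and a $b$, so we may reverse the order of all the $b$'s.

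**THEOREM 3.1.** *If all $\mu_j(h,k)$ are nonnegative, then Two Chains is a minimum closure problem with $O(nN^2)$ variables and $O(nN^2+mN)$ constraints.*

*Proof.* Telescoping from the corner $(0,N)$ gives

$$\begin{aligned}F_j(a,b)=F_j(0,N)&+\sum_{h\le a}\big[F_j(h,N)-F_j(h-1,N)\big]\\&+\sum_{k>b}\big[F_j(0,k-1)-F_j(0,k)\big]-\sum_{h\le a,\;k>b}\mu_j(h,k),\end{aligned}\tag{3.1}$$

where $h$ and $k$ range over $1,\dots,N$. Let the binary variable $x_{jh}$ indicate $a_j\ge h$, and let $y_{jk}$ indicate $b_j<k$. The feasible solutions of Two Chains correspond one to one to the binary solutions of

$$x_{jh}\ge x_{j,h+1},\qquad y_{j,k+1}\ge y_{jk}\qquad(j\in V),$$

$$x_{jh}\ge x_{ih},\qquad y_{ik}\ge y_{jk}\qquad((i,j)\in A).$$

By (3.1) the objective is linear except for the terms $-\mu_j(h,k)x_{jh}y_{jk}$. Replace each product by a binary variable $z_{jhk}$ with $x_{jh}\ge z_{jhk}$ and $y_{jk}\ge z_{jhk}$. Its coefficient is nonpositive, so for given $x$ and $y$ it is optimal to set $z_{jhk}=x_{jh}y_{jk}$. All constraints now have the required form. □

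**COROLLARY 3.2.** *For a given base $\theta$ and a given range of $N+1$ consecutive exponents, an optimal 2-3 policy is found by one minimum cut in a graph of size $O(nN^2+mN)$.*

*Proof.* Take $F_j(a,b)=f_j(\theta2^a3^b)$ and shift the range to start at zero. With $\phi(x)=f_j(e^x)$, each $\mu_j(h,k)$ has the form

$$\big[\phi(x+\ln3+\ln2)-\phi(x+\ln3)\big]-\big[\phi(x+\ln2)-\phi(x)\big].$$

This is nonnegative because $\phi$ is convex. □

## 4. The rounding theorem.

We now convert an arbitrary policy into a 2-3 policy. The conversion is used only in the analysis, so it may depend on the prime factors of an unknown optimal solution.

Rounding the exponents separately would add up their errors. Instead we fix the sum $a_j+b_j$ exactly and round only once, by exchanging twos for threes. For a positive rational $r=\prod_pp^{e_p}$, where $p$ runs over the primes, define

$$\sigma(r)=\sum_pe_p\lfloor\log_2p\rfloor .$$

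This is an integer, and $\sigma(rr')=\sigma(r)+\sigma(r')$.

**LEMMA 4.1.** *Every positive integer $r$ satisfies $2^{\sigma(r)}\le r\le3^{\sigma(r)}$.*

*Proof.* All three terms are multiplicative, so it suffices to consider a prime $p$. The left inequality is immediate, and so is the right one for $p=2,3$. For $p\ge5$ we have $s=\sigma(p)\ge2$, and then $p<2^{s+1}\le3^s$. □

Given a policy $T$, choose a root in each connected component of the underlying undirected graph. For a node $j$ with root $o$ the ratio $T_j/T_o$ is rational, and we set $s_j=\sigma(T_j/T_o)$.

**THEOREM 4.2.** *Let $T$ be a policy. For every $\theta>0$ there is a 2-3 policy $T^\theta$ with base $\theta$ and with $a_j+b_j=s_j$ such that*

$$T_j\le T_j^\theta<\tfrac32T_j\qquad\text{for all }j\in V.$$

*If $\ln\theta$ is uniform on $[0,L)$, then $\ln(T_j^\theta/T_j)$ is uniform on $[0,L)$ for each $j$.*

*Proof.* Define real numbers $t_j$ by

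$$T_j=\theta\,2^{s_j}(3/2)^{t_j},$$

and set $b_j=\lceil t_j\rceil$ and $a_j=s_j-b_j$.

Consider an arc $(i,j)$ with ratio $r=T_j/T_i$. Then $s_j-s_i=\sigma(r)$, so $(3/2)^{t_j-t_i}=r/2^{\sigma(r)}$. Lemma 4.1 gives

$$t_i\le t_j\le t_i+(s_j-s_i).\tag{4.1}$$

Since $s_j-s_i$ is an integer, both inequalities survive rounding up:

$$b_i\le b_j\le b_i+(s_j-s_i).$$

The second of these says $a_i\le a_j$. Hence $T_j^\theta=\theta2^{a_j}3^{b_j}$ is a policy.

Finally, $T_j^\theta/T_j=(3/2)^{\lceil t_j\rceil-t_j}$, which lies in $[1,3/2)$. The number $t_j$ is a constant minus $(\ln\theta)/L$, so for the random $\theta$ it is uniform modulo 1. □

## 5. The algorithm.

Suppose that the intervals of interest lie in $[1/U,U]$, where $U\ge2$. Let $M=\lceil6n\log_2U\rceil$.

**PROCEDURE TWO-THREE** $(G,f,U,\theta)$.

*Step 1:* Build the closure problem of Theorem 3.1 for $F_j(a,b)=f_j(\theta2^a3^b)$ and $-M\le a,b\le M$.

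*Step 2:* Solve it by a minimum cut and output $T_j=\theta2^{a_j}3^{b_j}$.

The graph has size $O(n^3\log^2U)$. The next lemma shows that the range of exponents is wide enough.

**LEMMA 5.1.** *Let $T$ be a policy with all intervals in $[1/U,U]$, and let $s_j$ be as in section 4. If $1\le\theta\le3/2$, $a+b=s_j$, and $1/U\le\theta2^a3^b\le3U/2$, then $|a|,|b|\le M$.*

*Proof.* The ratio $r$ on an arc is at most $U^2$, so $0\le\sigma(r)\le2\log_2U$. Following a path from the root gives $|s_j|\le2(n-1)\log_2U$. From $\theta2^a3^b=\theta2^{s_j}(3/2)^b$ we obtain

$$|b|L\le L+\ln U+|s_j|\ln2.$$

As $(\ln2)/L<1.71$, this gives $|b|\le1+1.71(2n-1)\log_2U\le4n\log_2U$. Also $|a|\le|s_j|+|b|\le M$. □

**THEOREM 5.2.** *Let each $f_j(e^x)$ be convex. With $\theta=1$ the procedure returns a policy $T'$ such that*

$$\sum_jf_j(T'_j)\le\sum_j\max\{f_j(T_j),\,f_j(\tfrac32T_j)\}$$

*for every policy $T$ with all intervals in $[1/U,U]$.*

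*Proof.* By Lemma 5.1, the policy $T^1$ of Theorem 4.2 is among those over which the procedure optimizes. By convexity, the maximum of $f_j$ on $[T_j,\frac32T_j]$ is attained at an endpoint. □

Given rational *windows* $[\ell_j,u_j]$ with $\ell_j>0$, we say that a policy has *stretch* $\lambda$ if $\ell_j\le T_j\le\lambda u_j$ for all $j$.

**COROLLARY 5.3.** *If a policy of stretch 1 exists, then a policy of stretch $3/2$ can be found in polynomial time.*

*Proof.* Choose $U$ so that $[1/U,U]$ contains all windows. Apply Theorem 5.2 to

$$f_j(T)=\max\{0,\ \ell_j/T-1,\ 2T/(3u_j)-1\}.$$

These functions are convex in $\ln T$. For a policy of stretch 1 the right-hand side in the theorem is zero. Hence $f_j(T'_j)=0$ for all $j$. □

## 6. The lot-sizing cost.

We make the usual nondegeneracy assumption: every node can be reached from a node with positive $K$, and can reach a node with positive $g$, by paths of length possibly zero. Otherwise some intervals can tend to zero or to infinity without raising the cost.

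Let $c_1$ be the cost of the policy $T\equiv1$, let $\kappa$ be the smallest positive coefficient, and set $U=2c_1/\kappa$. Intervals do not decrease along arcs. Therefore

$$c(T)\le2c_1\quad\text{implies}\quad1/U\le T_j\le U\ \text{ for all }j.\tag{6.1}$$

In particular, an optimal policy exists.

### 6.1. Variable base period.

**THEOREM 6.1.** *Let $k\ge1$ be an integer. Run Procedure two-three for $\theta=1+h/(2k)$, $h=0,\dots,k$, and keep the cheapest output. Its lot-sizing cost is at most $\rho\cosh(1/(4k))$ times that of an optimal integer-ratio policy. For $k=16$ this factor is less than $1.007$.*

*Proof.* Let $T$ be optimal. Take $\ln\theta$ uniform on $[0,L)$, and divide the policy $T^\theta$ by $\sqrt{3/2}$. The $j$th interval becomes $T_je^{z_j}$, where $z_j$ is uniform on $[-L/2,L/2)$. Thus

$$\mathbb E\,e^{z_j}=\mathbb E\,e^{-z_j}=\frac{\sqrt{3/2}-\sqrt{2/3}}L=\frac1{\sqrt6\,L}=\rho .$$

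The expected cost is $\rho\,c(T)$, so some outcome $T'$ has $c(T')\le\rho\,c(T)$.

The cost of a multiple $tT'$ has the form $P/t+Qt$ with $P,Q>0$. Let $T''$ be the cheapest multiple. Then

$$c(tT'')=c(T'')\cosh(\ln t)\qquad\text{for all }t>0.\tag{6.2}$$

We can write $T''_j=\theta^*2^{s_j}(3/2)^{b_j}$ with integers $b_j$. After adding a common integer to all $b_j$ we may assume $1\le\theta^*<3/2$. Since $c(T'')\le\rho c_1\le2c_1$, (6.1) and Lemma 5.1 show that all exponents of $T''$ lie in $[-M,M]$.

One of the bases tried satisfies $|\ln(\theta/\theta^*)|\le1/(4k)$. For that base the procedure does at least as well as the policy $(\theta/\theta^*)T''$, and (6.2) gives the bound. For $k=16$ the factor is less than $1.006865\cdot1.000123<1.007$. □

### 6.2. Fixed base period.

Here all intervals must be multiples of a given period, which we scale to 1.

**THEOREM 6.2.** *One minimum cut in a graph of size $O(n\log^2U+m\log U)$ gives a policy with integer intervals whose lot-sizing cost is at most $e^{L^2/8}<1.0208$ times that of the best integer-ratio policy with integer intervals.*

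*Proof.* Apply Corollary 3.2 with $\theta=1$ and exponents $0,\dots,\lfloor\log_2U\rfloor$.

Let $T$ be optimal among the policies with integer intervals. Put $s_j=\sigma(T_j)$, and define $t_j$ by $T_j=2^{s_j}(3/2)^{t_j}$. Lemma 4.1 and (6.1) give $0\le t_j\le s_j\le\log_2U$, and (4.1) holds as before.

For a single $\xi$ uniform on $[0,1)$, let $b_j=\lfloor t_j+\xi\rfloor$ and $a_j=s_j-b_j$. Both exponents lie in $[0,s_j]$. By (4.1), $T'_j=2^{a_j}3^{b_j}$ is a policy.

We have $T'_j=T_je^{LX_j}$, where $X_j=b_j-t_j$ has mean zero and lies in an interval of length 1. For such a variable Hoeffding's lemma [6] states that $\mathbb E\,e^{\gamma X_j}\le e^{\gamma^2/8}$ for all real $\gamma$. Taking $\gamma=\pm L$ gives $\mathbb E\,c(T')\le e^{L^2/8}c(T)$. □

### 6.3. Tightness of the bounds.

The next result shows that the gain comes from the second prime: powers of two do no better against our benchmark than against Roundy's. It also shows that $\rho$ is within $10^{-4}$ of the true worst case for 2-3 policies.

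**PROPOSITION 6.3.** *Measured against the optimal integer-ratio policy, the worst-case ratio of the best power-of-two policy is at least $1/(\sqrt2\ln2)$ for a variable base, and at least $3/(2\sqrt2)$ for a fixed base. The worst-case ratio of the best 2-3 policy with a variable base is at least $1.00678$.*

*Proof.* For the fixed base take one node with $K=r^2$ and $g=1$, where $r$ is the integer nearest to $2^{h+1/2}$. As $h$ grows, the ratio tends to $\cosh(\frac12\ln2)=3/(2\sqrt2)$.

For the other claims take the path $1\to2\to\dots\to n$ with $K_j=p^j$ and $g_j=p^{-j}$, where $p$ is 3 or 5. A policy $T_j=p^je^{z_j}$ costs $2\sum_j\cosh z_j$, and the optimum is $2n$.

Let $p=3$. In a power-of-two policy, $z_j\equiv\ln\theta-j\ln3$ modulo $\ln2$. Since $\ln3/\ln2$ is irrational, these residues become equidistributed, uniformly in $\theta$. The ratio is therefore at least

$$\frac1{\ln2}\int_{-(\ln2)/2}^{(\ln2)/2}\cosh z\,dz-o(1)=\frac1{\sqrt2\ln2}-o(1).$$

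Now let $p=5$ and consider a 2-3 policy. Put $w_j=z_j/L$ and

$$\omega=\frac{\ln(6/5)}L=0.44966\ldots,\qquad\eta=1-2\omega,\qquad\beta=\frac{1-\eta^2}{12}=0.082488\ldots.$$

Call an arc *regular* if its ratio is 4 or 6. On a regular arc, $w_{j+1}\equiv w_j+\omega\pmod1$. Any other arc has ratio at most 3 or at least 8. On such an arc $|w_{j+1}-w_j|\ge\ln(8/5)/L$, and hence $w_j^2+w_{j+1}^2>0.67$.

We claim that a run of $r$ consecutive nodes joined by regular arcs satisfies

$$\sum w_j^2\ge r\beta-0.27.\tag{6.3}$$

Write $\|w\|$ for the distance from $w$ to the nearest integer, and let $H(w)=\|w\|^2+\|w+\omega\|^2$. This function has period 1 and mean $1/6$. In each period it falls below $1/6$ only along two parabolas with leading coefficient 2. Their depths below $1/6$ are $\frac16-\frac12\omega^2$ and $\frac16-\frac12(1-\omega)^2$. A depth $d$ gives the area $\frac43d\sqrt{d/2}$, and the two areas total less than $0.018$. Thus $\int_IH\ge|I|/6-0.018$ for every interval $I$.

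The average of $\|\cdot\|^2$ over $[w-\eta/2,w+\eta/2]$ is at most $\|w\|^2+\eta^2/12$. So $H(w)$ is at least the average of $H$ over this interval, minus $\eta^2/6$.

Split the run into $q=\lfloor r/2\rfloor$ consecutive pairs. Their first members are congruent modulo 1 to $w,w-\eta,w-2\eta,\dots$ for some $w$, and the intervals of length $\eta$ centered at these points fit together. Hence

$$\sum w_j^2\ge\sum_{h=0}^{q-1}H(w-h\eta)\ge2q\beta-\frac{0.018}{\eta}\ge r\beta-0.27,$$

which is (6.3).

Choose a maximal matching among the arcs that are not regular. Deleting its endpoints leaves regular runs, and their number exceeds the size of the matching by at most one. Each matched pair contributes more than $0.67>2\beta+0.27$. Therefore $\sum_{j=1}^nw_j^2\ge n\beta-0.27$. Since $\cosh z\ge1+z^2/2$, the ratio is at least $1+L^2\beta/2-o(1)$, and $L^2\beta/2>0.00678$. □

## 7. The limits of polynomial algorithms.

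### 7.1. The threshold $3/2$.

The rounding theorem replaces a ratio of 5 by 4 or 6, and on a long path this uses the whole factor $3/2$. With less room a third prime must appear somewhere. We place an NP-hard instance at every position where it can appear.

**THEOREM 7.1.** *For every fixed $\lambda$ with $1\le\lambda<3/2$, it is NP-hard to distinguish instances that have a policy of stretch 1 from instances that have no policy of stretch $\lambda$. This holds even if, in the first case, the ratios have no prime factors other than 2, 3, and 5.*

*Proof.* *A coloring problem.* Variables are to receive colors from $\{2,3,5\}$. We are given triples whose members are variables or fixed colors, and no triple may show all three colors.

To see that this problem is NP-hard, start from the NP-hard problem of two-coloring a 3-uniform hypergraph with no monochromatic edge [8]. For each vertex $v$ take variables $x_v,y_v,z_v$ and the triples

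$$(x_v,2,3),\quad(y_v,3,5),\quad(z_v,5,2),\quad(x_v,y_v,3),\quad(y_v,z_v,5),\quad(z_v,x_v,2).$$

The first three force $x_v\in\{2,3\}$, $y_v\in\{3,5\}$, and $z_v\in\{5,2\}$. The last three then say

$$x_v=2\ \Rightarrow\ y_v=3\ \Rightarrow\ z_v=5\ \Rightarrow\ x_v=2.$$

So $(x_v,y_v,z_v)$ has exactly two states, $(2,3,5)$ and $(3,5,2)$. For each edge $\{v,v',v''\}$ add the triple $(x_v,y_{v'},z_{v''})$. It shows all three colors exactly when the three vertices are in the same state.

*The construction.* The number $\omega=\ln(6/5)/L$ is irrational. Hence there is an $N$, depending only on $\lambda$, such that every sequence $w,w+\omega,\dots,w+N\omega$ meets the interval $((\ln\lambda)/L,\,1)$ modulo 1.

Create nodes $o(h,k)$ for $0\le h\le N+1$ and $0\le k\le N$. The window of $o(h,k)$ is the single point $3^h5^k$. Add the *3-arcs* $o(h,k)\to o(h+1,k)$ and the *5-arcs* $o(h,k)\to o(h,k+1)$. Call $o(h,k)$ a *site* if $h\le N$ and $k\le N-1$.

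At each site $o$, with window $\{\tau\}$, attach a separate copy of the coloring instance. The heads of the 3-arc and the 5-arc leaving $o$ represent the fixed colors 3 and 5. Add the following:

* a node with window $\{2\tau\}$ and an arc from $o$, representing the fixed color 2;
* for each variable, a node with window $[2\tau,5\tau]$ and an arc from $o$;
* for each triple, a node with window $[2\tau,15\tau]$ and arcs from its three members;
* a top node with window $\{30\tau\}$ and arcs from all triple nodes.

*A coloring gives stretch 1.* Give every node with a one-point window that value. Give a variable of color $p$ the interval $p\tau$. Give a triple node $\tau$ times the least common multiple of its colors, which is at most 15. This is a policy of stretch 1 that uses only the primes 2, 3, and 5.

*Stretch $\lambda$ gives a coloring.* Let $T$ have stretch $\lambda$, and put $e(h,k)=T_{o(h,k)}/(3^h5^k)$. Then $e(h,k)\in[1,\lambda]$.

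The ratio on a 3-arc lies strictly between 2 and 4.5, so it is 3 or 4. For fixed $k$, at most one 3-arc has ratio 4, since two would increase $e$ by a factor of at least $16/9>\lambda$. Thus at most $N$ sites have an outgoing 3-arc of ratio 4.

The ratio on a 5-arc lies strictly between $10/3$ and $7.5$, so it is 4, 5, 6, or 7. Fix $h\le N$, and suppose that all 5-arcs with this $h$ have ratio 4 or 6. Then $(\ln e(h,k))/L$ advances by $\omega$ modulo 1 at each of $N$ steps while staying in $[0,(\ln\lambda)/L]$. This contradicts the choice of $N$. Thus at least $N+1$ sites have an outgoing 5-arc of ratio 5 or 7.

It follows that at some site $o$ the 3-arc has ratio 3 and the 5-arc has ratio $p\in\{5,7\}$. Measure all intervals of its copy in units of $T_o\in[\tau,\lambda\tau]$, so that they are integers. The node of the fixed color 2 has a value strictly between $4/3$ and 3, and so has value 2.

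Every variable and every fixed color occurs in some triple, so its value divides that of the top node. The top value is therefore a multiple of $6p$. It is less than 45, so it equals $6p$.

Each variable node has value at least $2/\lambda>1$, and so has a prime factor in $\{2,3,p\}$. Color the variable by such a factor, reading $p$ as 5. Each triple node has value at most $15\lambda<30$, so it is not divisible by all three primes. Hence no triple shows all three colors. □

By the argument of Corollary 5.3, the constant $3/2$ in Theorem 5.2 is also the smallest possible for a polynomial algorithm, unless P = NP.

### 7.2. Exact minimization of the lot-sizing cost.

A third prime also makes exact optimization hard for the cost $c$.

**PROPOSITION 7.2.** *Minimizing $c$ over integer-ratio policies is NP-hard. It remains so when the ratios are restricted to the form $2^a3^b5^d$.*

*Proof.* Subdividing each edge of a graph twice raises its vertex cover number by the number of edges [11]. Vertex cover is therefore NP-hard for graphs $\Gamma$ given with a proper coloring $p_j\in\{2,3,5\}$.

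For $k\in\{1,2,3,5\}$ create a node $o_k$ of cost $W(k/T+T/k)$, and add arcs from $o_1$ to the other three. For each vertex $j$ create a node with arcs $o_1\to j\to o_{p_j}$ and cost $K_j/T$, where

$$K_j\left(1-\frac1{p_j}\right)=1+\sum_{i:\,ij\in E(\Gamma)}\frac1{p_i-1}.$$

For each edge $ij$ create a successor of $i$ and $j$ with cost $T/((p_i-1)(p_j-1))$.

Suppose first that $T_{o_k}=k$ for all four $k$. Then $T_j=1+(p_j-1)x_j$ with $x_j\in\{0,1\}$, and the best interval for the edge node $ij$ is $T_iT_j$. The vertex and edge nodes together cost

$$C+\sum_j(1-x_j)+\sum_{ij\in E(\Gamma)}x_ix_j,$$

where $C$ is an explicit constant. The minimum $Z$ of this expression is $C$ plus the vertex cover number of $\Gamma$, and it is bounded by a polynomial in the size of $\Gamma$.

The optimal cost is thus at most $8W+Z$. In an optimal policy this forces $T_{o_k}/k=1+O(\sqrt{Z/W})$. For large $W$ the integer $T_{o_k}/T_{o_1}$ must then equal $k$, so the policy is a multiple of one of the kind just considered. Its cost is at least $8W+Z-O(Z^{3/2}/\sqrt W)$. A polynomially large $W$ makes the last term less than $1/2$, and then the optimal cost determines the vertex cover number. The optimal policies use only the primes 2, 3, and 5. □

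## 8. Conclusions and extensions.

With one prime, DCC is the convex cost closure problem. With two primes and a given base it is still a single minimum cut, and with three it is NP-hard. Two primes already give the best stretch that a polynomial algorithm can guarantee, unless P = NP.

The rounding theorem does not refer to the objective, so it applies to other cost models as well. For example, the centered rounding in the proof of Theorem 6.1 multiplies a term $T_j^\gamma$ by $\sinh(\gamma L/2)/(\gamma L/2)$ in expectation.

We leave two questions open. First, we have determined the exact threshold for stretch but not for the cost $c$. Proposition 6.3 limits 2-3 policies, and it does not exclude a better ratio by another method. Second, our cut graph is polynomially larger than $G$, whereas for one prime the parametric method of [5] works on $G$ itself. It would be useful to know whether two primes can be handled in comparable time.
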